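\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\bx}{\mathbf x}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}

\title{A dynamical origin of multiscale measures\\ in the thermodynamic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

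\begin{abstract}
We study lattice systems coupled to finitely many heat baths with arbitrary
temperatures and separated time scales. The interaction is smooth and of
finite range, and it may contain quenched disorder. The moving variables are
torus-valued, except that the fastest ones may be Ising spins. We prove that
the spatial averages of the multi-bath dynamics relax to the set of
infinite-volume multiscale states. The separation of time scales and the
waiting time needed for a given accuracy do not depend on the volume, and the
probability of failure is exponentially small in the volume. No mixing,
uniqueness or high-temperature assumption is made, so short-range spin glasses
and systems at phase coexistence are covered. The proof shows that the
conditional relative entropy of each level is a Lyapunov function on the time
scale of that level. It also characterizes translation-invariant multiscale
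states by local equations.
\end{abstract}

\section{Introduction}

Multiscale measures describe systems in which several groups of variables
equilibrate one after another, each at its own temperature. They appear in
Guerra's bound for spin glasses \cite{Gue}, in the theory of partially annealed
disorder \cite{CPS}, and in the study of systems in contact with a multibath
\cite{AN,CKM,CCKM}. Camilli, Contucci and Mingione \cite{CCM} characterized
them as the maximizers of an entropy functional in which every level has its
own weight, and obtained that functional from a large deviation principle. In
this work we use their variational principle to derive multiscale equilibrium
from dynamics for systems of macroscopic size.

We first recall the usual derivation. Variables $x_1,\dots,x_r$ with energy $V$
evolve according to
\begin{equation}\label{eq:langevin}
\lambda_\ell\,dx_\ell=-\nabla_\ell V\,dt+\sqrt{2\lambda_\ell/\beta_\ell}\;dW_\ell ,
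\qquad \lambda_r\ll\dots\ll\lambda_1 .
\end{equation}
The fastest group $x_r$ reaches its Gibbs distribution while the others are
still at rest. The mean force that it exerts on them is then the gradient of its
free energy, which acts as the energy of $x_{r-1}$, and so on. The resulting
cascade of Gibbs distributions is the multiscale measure.

This argument takes the adiabatic limit in a fixed finite system. In that form it
was proved by Alberici, Macris and Mingione \cite{AMM} for two scales, under
logarithmic Sobolev inequalities. The analogous problem for Markov chains on a
fixed finite set is solved in \cite{AGP}. The fast variables must relax globally
before the slow ones move, and the time scales are therefore allowed to diverge
with the size of the system \cite[\S II\,A]{CCKM}. For a large spin glass or
ferromagnet at low temperature such a separation cannot be realized. If the
thermodynamic limit is taken first, however, each step of the argument is in
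doubt. The fast variables may have several Gibbs states for the same slow
configuration. The mean force is then not determined by the slow variables, and
there is no closed averaged equation. Moreover, integrating out variables need
not produce a Gibbsian effective interaction \cite{EFS}. For mean-field systems
the conclusion is false even with one bath, because of metastability.

Our main result is that the conclusion holds for short-range systems. Consider a
smooth, finite-range, translation-invariant interaction on $\Z^d$. The moving
variables take values in tori, except that the fastest ones may be Ising spins
under Glauber dynamics. Frozen disorder with values in a compact space is
allowed. Let $\cM$ be the set of translation-invariant states that solve the
infinite-volume version of the principle of \cite{CCM}, and let
$\widehat\rho_t$ be the empirical field of the dynamics in a periodic box of side
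$n$. Theorem~\ref{thm:main} states that for every $\varepsilon>0$ there is
$\delta>0$ such that
\[
n\ge\frac1\delta,\quad \frac{\lambda_{\ell+1}}{\lambda_\ell}\le\delta,\quad
t\ge\frac{\lambda_1}\delta
\qquad\Longrightarrow\qquad
\mathbb P\big(\dist(\widehat\rho_t,\cM)>\varepsilon\big)\le Ce^{-cn^d}.
\]
The temperatures, their order, the initial configuration and the realization of
the disorder are arbitrary, and $\delta$ does not depend on $n$. The statement
concerns spatial averages, and the proof gives no explicit value of $\delta$.
We also show that $\cM$ is described by a hierarchy of local equations, one for
each temperature. They play the role of the DLR equations.

For a single bath, results of this kind go back to Holley \cite{Hol} and to
Holley and Stroock \cite{HS}, who showed that the free energy density decreases
along the dynamics. See \cite{HL} for a recent gradient-flow formulation. We
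follow their strategy, but with several baths the dynamics is not reversible and
the free energy of a slow level is nonlocal and may be nondifferentiable. The
new step is to show that the mean force is an approximate supergradient of this
free energy, whichever state the faster variables occupy, and that this is
enough for an $H$-theorem. Two classical ideas lie behind it. Equilibrium states
are tangent functionals to the pressure \cite{Isr}, and every selection of the
subdifferential of a convex function satisfies the chain rule along curves
\cite[Lemme~3.3]{Bre}. Weighted entropy principles also occur in ergodic theory
\cite{FH}, with no relaxation dynamics involved. We know of no earlier derivation
of multiscale equilibrium that is uniform in the volume at all temperatures.

The paper is organized as follows. Section~\ref{sec:def} defines multiscale
measures on the lattice and gives examples. Section~\ref{sec:var} introduces
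infinite-volume multiscale states and characterizes them by local equations.
Section~\ref{sec:dyn} proves the $H$-theorem and the main result.
Section~\ref{sec:ti} applies it to thermodynamic integration.

\section{Definitions}\label{sec:def}

Fix integers $d,r\ge1$ and inverse temperatures $\beta_1,\dots,\beta_r>0$, and put
$T_\ell=1/\beta_\ell$. Each site of $\Z^d$ carries a variable in
$X=X_r\times\dots\times X_1\times X_0$. The compact metric space $X_0$ describes
frozen variables, and it may be a single point. For $1\le\ell\le r$ we take
$X_\ell=\T^{\nu_\ell}$, where $\T=\R/\Z$, and call $\ell$ a \emph{Langevin level}.
The only permitted exception is $X_r=\{-1,1\}$, in which case $r$ is an
\emph{Ising level}. The symbol $dx_\ell$ denotes the uniform probability measure on
a finite product of copies of $X_\ell$.

Configurations are written $\bx=(x_\ell(i))\in\Omega=X^{\Z^d}$, and
$(\theta_i\bx)(j)=\bx(i+j)$. Let $\cP$ be the compact set of translation-invariant
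probability measures on $\Omega$, and fix a metric $\dist$ for its weak topology.
We write $\rho(a)=\int a\,d\rho$. The levels $0,\dots,\ell$ generate the
$\sigma$-algebra $\cG_\ell$, and their restrictions to $\Lambda\subset\Z^d$
generate $\cG_{\ell,\Lambda}$. Let $\cA_\ell$ be the space of functions of finitely
many variables of the levels $0,\dots,\ell$ that are continuous together with all
their derivatives in the torus-valued coordinates. Put $\cA=\cA_r$.

The interaction is a function $u\in\cA$, and the Hamiltonian is the formal sum
$V=\sum_iu\circ\theta_i$. The gradient $\nabla_{\ell,i}V$ with respect to $x_\ell(i)$
is a finite sum. At an Ising level, $\bx^i$ denotes $\bx$ with the spin $x_r(i)$
flipped, and
\[
c_i(\bx)=\big(1+e^{\beta_r(V(\bx^i)-V(\bx))}\big)^{-1}.
\]
For each $a\in\cA$ we fix a finite \emph{support} containing the origin and all
sites on which $a$ depends. Supports of test functions are taken large enough to
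contain every translate of the support of $u$ that contains the origin. For a cube
$\Lambda$ we set
\[
a_\Lambda=\sum_{i:\ i+\operatorname{supp}a\subset\Lambda}a\circ\theta_i,
\qquad V_\Lambda=u_\Lambda .
\]
Constants $C,c>0$ depend only on the spaces, the interaction and the temperatures.
Any further dependence is shown by a subscript.

\begin{definition}[Multiscale measure]
For a continuous function $W$ on $X^\Lambda$ define
\[
F_r[W]=W,\qquad
F_{\ell-1}[W]=-T_\ell\log\int e^{-\beta_\ell F_\ell[W]}\,dx_\ell ,\qquad
p_W^{<\ell}=e^{-\beta_\ell(F_\ell[W]-F_{\ell-1}[W])} .
\]
The multiscale measure of $W$ is the one under which $x_\ell$ has conditional
density $p^{<\ell}_W$ given the slower levels, for $1\le\ell\le r$. We write
$\langle\cdot\rangle_{\ell,W}$ for its average over the levels $k>\ell$, with the
levels $0,\dots,\ell$ fixed. For $W=V_\Lambda$ we write $F^\Lambda_\ell$ and
$p^{<\ell}_\Lambda$.
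\end{definition}

\subsection{Generating functions}

Let $\rho$ be a probability measure on $\Omega$. Denote by $q_\Lambda^{<\ell}$ the
conditional density of $(x_\ell(i))_{i\in\Lambda}$ given $\cG_{\ell-1,\Lambda}$, and set
\[
\cS^\ell_\Lambda[\rho]=-\rho\big(\log q_\Lambda^{<\ell}\big)\le0,\qquad
D^\ell_\Lambda(\rho,W)=\rho\Big(\log\frac{q_\Lambda^{<\ell}}{p_W^{<\ell}}\Big)\ge0 .
\]
If there is no density, these equal $-\infty$ and $+\infty$. The next lemma contains
the finite-volume facts that we need. It restates results of
\cite[\S\S2.1 and 3]{CCM}.

\begin{lemma}\label{lem:basic}
Let $W,G$ be continuous on $X^\Lambda$ and let $0\le\ell\le r$.
\begin{enumerate}
\item[(a)] $\|F_\ell[W+G]-F_\ell[W]\|_\infty\le\|G\|_\infty$. If $G$ is
$\cG_\ell$-measurable, then $F_\ell[W+G]=F_\ell[W]+G$.
\item[(b)] For every probability measure $\rho$,
\begin{equation}\label{eq:var}
\rho(F_\ell[W+G])\le\rho(F_\ell[W])+\rho(G)+\sum_{k>\ell}T_kD^k_\Lambda(\rho,W).
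\end{equation}
\item[(c)] $F_\ell[W+G]\le F_\ell[W]+\langle G\rangle_{\ell,W}$. If $W\in\cA$, then
$F_\ell[W]\in\cA_\ell$, and at a Langevin level
$\nabla_{\ell,i}F_\ell[W]=\langle\nabla_{\ell,i}W\rangle_{\ell,W}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the gradient formula follow from the recursion by downward induction.
For (b) we may assume that the entropies are finite. Since
$W=F_\ell[W]-\sum_{k>\ell}T_k\log p_W^{<k}$,
\[
\rho(W)-\rho(F_\ell[W])-\sum_{k>\ell}T_k\cS^k_\Lambda[\rho]
=\sum_{k>\ell}T_kD^k_\Lambda(\rho,W).
\]
Subtract this from the same identity for $W+G$ and use $D^k_\Lambda(\rho,W+G)\ge0$.
The inequality in (c) is \eqref{eq:var} for the measure that fixes the levels
$0,\dots,\ell$ and has conditional densities $p^{<k}_W$ for $k>\ell$.
\end{proof}

\subsection{Examples in statistical mechanics}\label{sec:examples}

Let $\sigma=x_r$ be Ising spins, let $\omega=(x_{r-1},\dots,x_0)$, and let
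$\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors of $\Z^d$. Consider
\begin{equation}\label{eq:EA}
u=-\sum_{j=1}^dJ_j(\omega(0))\,\sigma(0)\sigma(\mathbf e_j)
-h(\omega(0))\,\sigma(0)+U(\omega(0)),
\end{equation}
where $J_j,h,U$ are arbitrary functions in $\cA_{r-1}$. If each $J_j$ is a sum of one
term per level, this is an Edwards--Anderson version of the multi-bath spin glass
of \cite{CKM}, with bounded couplings in place of Gaussian ones. If the $J_j$ are
frozen and $h$ moves, it is a spin glass or a ferromagnet in slowly thermalized
fields, a short-range analogue of the model in \cite[\S II\,A]{CCKM}. Taking
$X_r=\T$ gives the corresponding rotor models.

\section{Multiscale states from variational principles}\label{sec:var}

We now pass to infinite volume. For $\rho\in\cP$ define, along increasing cubes,
\[
f_\ell(\rho)=\lim_\Lambda\frac{\rho(F^\Lambda_\ell)}{|\Lambda|},\qquad
s_\ell(\rho)=\lim_\Lambda\frac{\cS^\ell_\Lambda[\rho]}{|\Lambda|}\in[-\infty,0].
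\]
The second limit exists because conditional entropy is subadditive. For the first,
tile a large cube by cubes of side $L$ and delete the interactions that are not
contained in a tile. The free energy of the decoupled system is the sum over the
tiles. Lemma~\ref{lem:basic}(a) therefore shows that the limit exists and that
\begin{equation}\label{eq:blocks}
\big|f_\ell(\rho)-L^{-d}\rho(F_\ell^\Lambda)\big|\le C/L
\qquad\text{if $\Lambda$ has side $L$.}
\end{equation}
The excess free energy of level $\ell\ge1$ is
\begin{equation}\label{eq:I}
I_\ell(\rho)=f_\ell(\rho)-f_{\ell-1}(\rho)-T_\ell s_\ell(\rho)
=\lim_\Lambda\frac{T_\ell}{|\Lambda|}D^\ell_\Lambda(\rho,V_\Lambda)\ \ge0 .
\end{equation}
It depends only on the restriction of $\rho$ to $\cG_\ell$. Since $f_r(\rho)=\rho(u)$,
\begin{equation}\label{eq:F}
\mathcal F(\rho):=\rho(u)-\sum_{\ell=1}^rT_\ell s_\ell(\rho)
=f_0(\rho)+\sum_{\ell=1}^rI_\ell(\rho).
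\end{equation}
Here $-\beta_1\mathcal F$ is the density of the entropy functional of \cite{CCM}.
Likewise $\beta_1\sum_\ell I_\ell$ is the density of their rate function, with weights
$\beta_1/\beta_\ell$ and with the multiscale measure as base measure.

\begin{definition}[Multiscale state]
A measure $\rho\in\cP$ is a \emph{multiscale state} if $I_\ell(\rho)=0$ for all
$1\le\ell\le r$. The set of multiscale states is denoted by $\cM$.
\end{definition}

\begin{definition}[Balance]
A probability measure $\rho$ on $\Omega$ is \emph{balanced} at a Langevin level $\ell$ if
\begin{equation}\label{eq:balance}
\rho\big(e\cdot\nabla_{\ell,i}V\big)=T_\ell\,\rho\big(\dv_{\ell,i}e\big)
\qquad\text{for all } i\in\Z^d,\ e\in\cA_\ell^{\nu_\ell}.
\end{equation}
It is balanced at an Ising level if $\rho\big(c_i(\bx)(\phi(\bx^i)-\phi(\bx))\big)=0$
for all $i\in\Z^d$ and $\phi\in\cA$.
\end{definition}

Equation \eqref{eq:balance} is the equipartition identity at temperature $T_\ell$,
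for test functions that do not see the faster levels. It involves the original
Hamiltonian only, and no effective interaction. From now on $\alpha=2^{-r}$.

\begin{theorem}\label{thm:static}
Let $\rho\in\cP$ and $0\le\ell<r$. The following are equivalent.
\begin{enumerate}
\item[(i)] $I_k(\rho)=0$ for every $k>\ell$.
\item[(ii)] $\rho$ is balanced at every level $k>\ell$.
\item[(iii)] For every $k>\ell$ and every cube $\Lambda$ of side $L$, the density
$q^{<k}_\Lambda$ exists and
$|\log q_\Lambda^{<k}-\log p_\Lambda^{<k}|\le CL^{d-\alpha}$ almost surely.
\end{enumerate}
The set $\cM$ is compact and convex. Every translation-invariant law of the frozen
variables is the marginal of some element of $\cM$.
\end{theorem}

\begin{remark}
By \eqref{eq:F} and the last assertion, the multiscale states are exactly the
minimizers of $\mathcal F$ at a fixed law of the frozen variables. The minimum is $f_0$.
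\end{remark}

We first need a finite-dimensional lemma. Fix $N\ge1$, $K,\beta>0$ and
$\eta\in(0,1]$. Let $F:\T^N\to\R$ be Lipschitz with $|\partial_jF|\le K$ for all $j$, and let
$b:\T^N\to[-K,K]^N$ be measurable. We call $(F,b)$ an \emph{$\eta$-tangent pair} if, for
almost every $y$ and all $z\in[-1,1]^N$,
\begin{equation}\label{eq:tangent}
F(y+z)\le F(y)+b(y)\cdot z+KN\big(\|z\|_\infty^2+\eta^2\big).
\end{equation}

\begin{lemma}\label{lem:line}
Let $(F,b)$ be an $\eta$-tangent pair and let $p$ be the probability density
proportional to $e^{-\beta F}$.
\begin{enumerate}
\item[(a)] If a probability density $q$ satisfies $\nabla q=-\beta bq$ in the sense of
distributions, then $|\log q-\log p|\le3\beta KN\eta$.
\item[(b)] There is $C'$, depending only on $N,K,\beta,\eta$, such that every
probability density $q$ with $\sqrt q\in H^1(\T^N)$ satisfies
\[
\int q\log\frac qp\le4\beta KN\eta+C'\int|\nabla\log q+\beta b|^2\,q .
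\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The convolution $\tilde q$ of $q$ with a heat kernel satisfies
$|\partial_j\log\tilde q|\le\beta K$. Letting the width of the kernel tend to zero, we see
that $q>0$ and that $\Psi=-\beta^{-1}\log q$ is Lipschitz, with $\nabla\Psi=b$ almost
everywhere. Fix $z\in[-1,1]^N$. For almost every $y$ and almost every $t\in[0,1]$,
\eqref{eq:tangent} gives
\[
F(y+(t+\eta)z)-F(y+tz)\le\eta\,\frac{d}{dt}\Psi(y+tz)+2KN\eta^2 .
\]
Integrate over $t\in[0,1]$ and divide by $\eta$. The left side becomes
\[
\frac1\eta\int_0^\eta\big[F(y+z+tz)-F(y+tz)\big]dt\ \ge\ F(y+z)-F(y)-KN\eta .
\]
Hence $(F-\Psi)(y+z)-(F-\Psi)(y)\le3KN\eta$, and by continuity this holds for all $y$.
The oscillation of $\log(q/p)$ is therefore at most $3\beta KN\eta$. This function
vanishes somewhere, because $q$ and $p$ have the same integral.

(b) Otherwise there are triples $(F_j,b_j,q_j)$ with $D_j>4\beta KN\eta+jJ_j$, where $D_j$
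and $J_j$ are the two integrals in the statement. The uniform measure on $\T^N$
satisfies the logarithmic Sobolev inequality
\begin{equation}\label{eq:lsi}
\int q\log q\le C\int|\nabla\log q|^2q ,
\end{equation}
with a constant independent of $N$ \cite[Chapter~5]{Led}. Since $b_j$ and $\log p_j$ are
uniformly bounded, $D_j\le C''(1+J_j)$ with $C''$ independent of $j$. Thus $J_j\to0$.

Put $\psi_j=\sqrt{q_j}$. Then $J_j=\|2\nabla\psi_j+\beta b_j\psi_j\|_2^2$, so $(\psi_j)$ is
bounded in $H^1$. Along a subsequence, $\psi_j\to\psi$ in $L^\gamma$ for some $\gamma>2$,
$F_j-F_j(0)\to F$ uniformly, and $b_j\to b$ weakly$^*$ in $L^\infty$. Inequality
\eqref{eq:tangent} passes to the limit for each rational $z$, and then holds for all $z$.
Moreover $2\nabla\psi=-\beta b\psi$, so part (a) applies to $q=\psi^2$. Convergence in
$L^\gamma$ now gives $D_j\to\int q\log(q/p)\le3\beta KN\eta$, a contradiction.
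\end{proof}

The next lemma shows that balance at the faster levels produces tangent pairs.

\begin{lemma}\label{lem:tangent}
Let $0\le\ell\le r$ and $\alpha_\ell=2^{\ell-r}$. Let $\rho$ be a probability measure on
$\Omega$, not necessarily translation invariant, that is balanced at all levels
$k>\ell$. For every cube $\Lambda$ of side $L$ the following hold almost surely.
\begin{enumerate}
\item[(a)] $|\log q_\Lambda^{<k}-\log p_\Lambda^{<k}|\le CL^{d-\alpha_\ell}$ for $k>\ell$.
\item[(b)] For each continuous $G$ on $X^\Lambda$,
$\ F_\ell[V_\Lambda+G]\le F_\ell^\Lambda+\rho(G\mid\cG_\ell)+CL^{d-\alpha_\ell}$.
\item[(c)] If $\ell$ is a Langevin level, then for all
$z\in[-1,1]^{\nu_\ell|\Lambda|}$,
\begin{equation}\label{eq:super}
F^\Lambda_\ell(x_\ell+z)\le F_\ell^\Lambda(x_\ell)
+\sum_{i\in\Lambda}z_i\cdot\rho(\nabla_{\ell,i}V\mid\cG_\ell)
+C|\Lambda|\big(\|z\|_\infty^2+L^{-\alpha_\ell}\big).
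\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $\ell$. For $\ell=r$, statement (a) is empty. Suppose that (a)
holds at $\ell$ for all measures as in the lemma.

Let $\chi\in\cA_\ell$ be nonnegative with $\rho(\chi)=1$. The measure $\chi\rho$ is also
balanced at the levels $k>\ell$, since $\chi$ can be absorbed in the test function.
Applying (a) and \eqref{eq:var} to it gives
\[
\rho\big(\chi F_\ell[V_\Lambda+G]\big)\le\rho\big(\chi(F^\Lambda_\ell+G)\big)+CL^{d-\alpha_\ell}.
\]
As $\chi$ is arbitrary, (b) follows.

For (c) take $G=V_\Lambda(x_\ell+z)-V_\Lambda(x_\ell)$. Then
$F_\ell[V_\Lambda+G]=F^\Lambda_\ell(x_\ell+z)$. Taylor's formula gives
\[
G\le\sum_{i\in\Lambda}z_i\cdot\nabla_{\ell,i}V+C|\Lambda|\,\|z\|^2_\infty+CL^{d-1},
\]
where the last term accounts for replacing $V_\Lambda$ by $V$ near the boundary. So (b)
implies \eqref{eq:super} for rational $z$, and then for all $z$.

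It remains to prove (a) at $\ell-1$, when $\rho$ is also balanced at level $\ell$. If this is
an Ising level, balance is the single-site DLR equation for the spins given the other
levels. It implies the DLR equation in $\Lambda$ \cite[Theorem~1.33]{Geo}. Thus
$q_\Lambda^{<r}$ is an average of Gibbs densities with boundary conditions, each of which is
within a factor $e^{CL^{d-1}}$ of $p^{<r}_\Lambda$.

If $\ell$ is a Langevin level, put $b_i=\rho(\nabla_{\ell,i}V\mid\cG_{\ell,\Lambda})$. Let $\mu$ be the
conditional law of $(x_\ell(i))_{i\in\Lambda}$ given $\cG_{\ell-1,\Lambda}$. By \eqref{eq:balance},
almost surely $\nabla\mu=-\beta_\ell b\mu$. The convolution argument in the proof of
Lemma~\ref{lem:line}(a) shows that $\mu$ has a positive density. Take the conditional
expectation of \eqref{eq:super} given $\cG_{\ell,\Lambda}$. We find that $(F^\Lambda_\ell,b)$ is an
$\eta$-tangent pair, with $N=\nu_\ell|\Lambda|$, $\eta=L^{-\alpha_\ell/2}$ and $K$ independent of
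$\Lambda$. Lemma~\ref{lem:line}(a) gives the required bound, because
$\alpha_\ell/2=\alpha_{\ell-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Lemma~\ref{lem:tangent}(a) gives (ii)$\Rightarrow$(iii), and \eqref{eq:I} gives
(iii)$\Rightarrow$(i).

Assume (i) and fix $k>\ell$. By translation invariance it suffices to prove $\rho(a)=0$, where
\[
a=e\cdot\nabla_{k,0}V-T_k\dv_{k,0}e\qquad\text{or}\qquad
a=c_0(\bx)\big(\phi(\bx^0)-\phi(\bx)\big),
\]
according to the type of the level. We will find a sum $A$ of $(c_a+o(1))|\Lambda|$
translates of $a$, with $c_a>0$, such that
\begin{equation}\label{eq:second}
F_{k-1}[V_\Lambda+sA]\ge F^\Lambda_{k-1}-C_as^2|\Lambda|
\end{equation}
for all $s$ in a neighbourhood of $0$ independent of $\Lambda$. Then \eqref{eq:var} and (i)
give $-C_as^2\le c_as\rho(a)$ for both signs of $s$, so that $\rho(a)=0$.

At a Langevin level take $A=a_\Lambda$. Let $\Theta$ replace $x_k(i)$ by
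$x_k(i)+se(\theta_i\bx)$ at each site $i$ that occurs in the sum $a_\Lambda$. The Jacobian matrix
of $\Theta$ in the variables $x_k$ is $1+sM$, where the operator norm of $M$ is bounded
uniformly in $\Lambda$. For small $s$ the map $\Theta$ is therefore a diffeomorphism in these
variables, and Taylor's formula gives
\[
W:=V_\Lambda\circ\Theta-T_k\log\det(1+sM)=V_\Lambda+sA+O(s^2|\Lambda|).
\]
Since $\Theta$ does not involve the faster levels,
$F_k[W]=F_k^\Lambda\circ\Theta-T_k\log\det(1+sM)$. A change of variables then shows that
$F_{k-1}[W]=F_{k-1}^\Lambda$. Lemma~\ref{lem:basic}(a) gives \eqref{eq:second}.

At an Ising level, let $A$ consist of those terms of $a_\Lambda$ whose index lies in $R\Z^d$,
where $R$ exceeds the diameter of the support of $a$. Under $p_\Lambda^{<r}$, condition on
all spins except those at these indices. The terms of $A$ become independent, bounded
and centred. Hoeffding's lemma gives
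$\log\langle e^{-\beta_rsA}\rangle_{r-1,V_\Lambda}\le C_as^2|\Lambda|$, which is \eqref{eq:second}.

The conditions in (ii) are linear and weakly closed, so $\cM$ is compact and convex.
Finally, sample the frozen variables from a given translation-invariant law and the other
levels in $\Lambda$ from the densities $p_\Lambda^{<k}$. Fix the remaining variables arbitrarily.
This measure satisfies the balance equations at all sites away from the boundary, for test
functions supported in $\Lambda$. At a Langevin level this follows from
Lemma~\ref{lem:basic}(c) and an integration by parts, and at an Ising level from
detailed balance. Average the measure over the translations $\theta_i$, $i\in\Lambda$, and take a
limit point as $\Lambda$ grows. The result belongs to $\cP$, is balanced at all levels, and has
the given marginal.
\end{proof}

\section{A dynamical perspective}\label{sec:dyn}

For $\phi\in\cA$ define
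\[
\cL_\ell\phi=\sum_i\big(T_\ell\Delta_{\ell,i}\phi-\nabla_{\ell,i}V\cdot\nabla_{\ell,i}\phi\big),
\qquad\text{or}\qquad
\cL_r\phi=\sum_ic_i(\bx)\big(\phi(\bx^i)-\phi(\bx)\big)
\]
at an Ising level.

\begin{definition}[Multi-bath dynamics]
Fix $\lambda_1\ge\dots\ge\lambda_r>0$ and an integer $n$ larger than the range of the
interaction. The multi-bath dynamics $\bx(t)$ is the Markov process on
$X^{(\Z/n\Z)^d}$ with generator $\sum_{\ell=1}^r\lambda_\ell^{-1}\cL_\ell$. Extending $\bx(t)$
periodically, we define its \emph{empirical field} by
\[
\widehat\rho_t=n^{-d}\sum_{i\in(\Z/n\Z)^d}\delta_{\theta_i\bx(t)}\in\cP .
\]
\end{definition}

The Langevin levels thus obey \eqref{eq:langevin}, and the frozen variables do not move. The
number $\widehat\rho_t(a)$ is the spatial average of the observable $a$ at time $t$.

\begin{theorem}\label{thm:main}
Let the spaces, the interaction $u\in\cA$ and the temperatures be as in
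Section~\ref{sec:def}. For every $\varepsilon>0$ there are
$\delta,c_\varepsilon,C_\varepsilon>0$ with the following property. If
\begin{equation}\label{eq:regime}
n\ge1/\delta,\qquad \lambda_{\ell+1}\le\delta\lambda_\ell\quad(1\le\ell<r),\qquad
t\ge\lambda_1/\delta ,
\end{equation}
then for every initial configuration, including every choice of the frozen variables,
\begin{equation}\label{eq:main}
\mathbb P\big(\dist(\widehat\rho_t,\cM)>\varepsilon\big)\le C_\varepsilon e^{-c_\varepsilon n^d}.
\end{equation}
\end{theorem}

\begin{remark}
Averaging over the initial configuration shows that \eqref{eq:main} holds in every steady
state of the dynamics. Condition \eqref{eq:regime} imposes no relation between the volume and
the time scales. The thermodynamic, adiabatic and long-time limits may therefore be taken in
any order or simultaneously, with time measured in units of $\lambda_1$. All limit points lie
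in $\cM$. If only one multiscale state has the limiting frozen marginal, all these limits
coincide.
\end{remark}

\subsection{The case of two scales}

We outline the idea for $r=2$. This subsection is not used in the proofs. In the limit,
the fast variables are in some Gibbs state given the slow ones, and they exert a mean force
$-b$. We do not know which Gibbs state this is, or how it depends on $x_1$. Two things
must be excluded. The force could sustain a permanent current of the slow variables, or it
could hold them in a state that is not optimal.

Every Gibbs state is nearly optimal in a large cube. So, by \eqref{eq:super}, $b$ is an
approximate supergradient of $F_1^\Lambda$. A supergradient need not be close to the gradient
at a given point, but along any path it does the same work. Along the evolution of the slow
variables, this makes $I_1$ decrease at least at the rate given by the mean square of their
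current velocity. Along straight segments, as in Lemma~\ref{lem:line}, it shows that a small
current forces $I_1$ to be small.

\subsection{An $H$-theorem for each level}

On the time scale $\lambda_\ell$, the limiting evolutions are of the following kind.

\begin{proposition}\label{prop:H}
Let $1\le\ell\le r$, and let $(\rho_t)_{t\in\R}$ be a Lebesgue measurable family in $\cP$ such that
\begin{enumerate}
\item[(H1)] for almost every $t$, $\rho_t$ is balanced at all levels $k>\ell$;
\item[(H2)] $\rho_{t_2}(\phi)-\rho_{t_1}(\phi)=\int_{t_1}^{t_2}\rho_t(\cL_\ell\phi)\,dt$ for all
$\phi\in\cA_\ell$ and all $t_1<t_2$.
\end{enumerate}
Then $I_\ell(\rho_t)=0$ for every $t$.
\end{proposition}

Condition (H2) is not a closed equation, since $\cL_\ell\phi$ depends on the faster levels.
It implies that the law of the levels $0,\dots,\ell-1$ is constant in time.

\begin{proof}[Proof at a Langevin level]
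We drop the index $\ell$ from $T,\beta,\nu,\nabla_i$ and $\dv_i$. Let $K$ be a bound for all
$|\nabla_iV|$ and $|\nabla_iV_\Lambda|$. For $t_1<t_2$, let $\mathcal H$ be the Hilbert space of
$\R^\nu$-valued functions of $t\in[t_1,t_2]$ and of the levels $0,\dots,\ell$ that are square
integrable for $dt\,d\rho_t$. Step functions of $t$ with values in $\cA_\ell^\nu$ are dense in
$\mathcal H$. Put $b=\rho_t(\nabla_0V\mid\cG_\ell)\in\mathcal H$. The proof consists of three lemmas.
The first controls the entropy.

\begin{lemma}\label{lem:entropy}
We have $\sup_tI_\ell(\rho_t)<\infty$. There is $g\in\mathcal H$ such that, for almost every $t$,
\begin{equation}\label{eq:score}
\rho_t(\dv_0e)=-\rho_t(g\cdot e)\qquad\text{for all }e\in\cA_\ell^\nu .
\end{equation}
With $v=b+Tg$,
\begin{equation}\label{eq:dS}
-s_\ell(\rho_{t_2})+s_\ell(\rho_{t_1})\le-\int_{t_1}^{t_2}\rho_t(v\cdot g)\,dt .
\end{equation}
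\end{lemma}

\begin{proof}
We use the following consequence of interior regularity and Harnack's inequality
\cite{BKR}, \cite[Chapters 6 and 8]{BKRS}. Let $(\mu_t)_{t\in\R}$ be a weakly continuous
family of probability measures on $\T^N$ that solves
$\partial_t\mu=T\Delta\mu+\dv(B\mu)$, with $B$ bounded and Borel. Then $\mu_t$ has a jointly
continuous density $q_t$, whose spatial gradient is locally square integrable in space and
time. The density is bounded above and below by positive constants depending only on $N$, $T$
and $\sup|B|$. In particular the equation may be tested against $\log q_t$.

Fix a cube $\Lambda$, and let $w$ denote the variables of the levels $0,\dots,\ell-1$ in $\Lambda$.
Apply (H2) to products of a function of $w$ and a trigonometric polynomial in
$(x_\ell(i))_{i\in\Lambda}$. Use countably many such products and rational times, and extend by
continuity. This gives a version of the conditional law of $(x_\ell(i))_{i\in\Lambda}$ given $w$ that,
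for almost every $w$, solves the above equation with
$B_i=\rho_t(\nabla_iV\mid\cG_{\ell,\Lambda})$. Write $H_\Lambda(t)=-\cS^\ell_\Lambda[\rho_t]$ and
$g_i^\Lambda=\nabla_i\log q^{<\ell}_{\Lambda,t}$. We obtain
\begin{equation}\label{eq:dH}
H_\Lambda(t_2)-H_\Lambda(t_1)=-\int_{t_1}^{t_2}\sum_{i\in\Lambda}
\rho_t\big(T|g_i^\Lambda|^2+\nabla_iV\cdot g_i^\Lambda\big)\,dt .
\end{equation}
Each summand is at least $\frac T2\rho_t(|g_i^\Lambda|^2)-\frac12\beta K^2$. By \eqref{eq:lsi},
$H_\Lambda'\le-cH_\Lambda+C|\Lambda|$. Since $H_\Lambda$ is bounded on the whole real line, it follows
that $H_\Lambda\le C|\Lambda|$. This proves the first claim. Returning to \eqref{eq:dH}, we see that
$\bar g^\Lambda=|\Lambda|^{-1}\sum_{i\in\Lambda}g_i^\Lambda\circ\theta_{-i}$ satisfies
\begin{equation}\label{eq:fisher}
\|\bar g^\Lambda\|^2_{\mathcal H}\le\frac1{|\Lambda|}\int_{t_1}^{t_2}\sum_{i\in\Lambda}
\rho_t(|g_i^\Lambda|^2)\,dt\le C(1+t_2-t_1).
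\end{equation}

If $i+\operatorname{supp}e\subset\Lambda$, integration by parts gives
$\rho_t\big(g_i^\Lambda\cdot(e\circ\theta_i)\big)=-\rho_t(\dv_0e)$. The other sites form a vanishing
fraction of $\Lambda$. Their contribution to the scalar product of $\bar g^\Lambda$ with a step function
is negligible, by \eqref{eq:fisher} and the Cauchy--Schwarz inequality. Hence $\bar g^\Lambda$
converges weakly in $\mathcal H$ to a function $g$ that satisfies \eqref{eq:score}.

Finally, divide \eqref{eq:dH} by $|\Lambda|$. By the first inequality in \eqref{eq:fisher}, the
right side is then at most $-T\|\bar g^\Lambda\|_{\mathcal H}^2-\langle b,\bar g^\Lambda\rangle_{\mathcal H}$.
Weak lower semicontinuity of the norm gives \eqref{eq:dS}.
\end{proof}

Identity \eqref{eq:score} determines $g$, so $g$ and $v$ do not depend on the time interval. The
field $-v$ is the current velocity of level $\ell$. The second lemma is the central step. It is a
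chain rule for the free energy $f_\ell$, with no differentiability assumption.

\begin{lemma}\label{lem:work}
$\displaystyle f_\ell(\rho_{t_2})-f_\ell(\rho_{t_1})\le-\int_{t_1}^{t_2}\rho_t(v\cdot b)\,dt .$
\end{lemma}

\begin{proof}
For $\phi\in\cA_\ell$ put $\mathsf D\phi=\sum_i(\nabla_i\phi)\circ\theta_{-i}\in\cA_\ell^\nu$. This is the
operator used in the theory of non-gradient systems \cite[Chapter~7]{KL}. By translation
invariance and \eqref{eq:score}, for almost every $t$,
\begin{equation}\label{eq:transport}
\rho_t(\cL_\ell\phi)=\rho_t\big(T\dv_0\mathsf D\phi-\nabla_0V\cdot\mathsf D\phi\big)
=-\rho_t(v\cdot\mathsf D\phi).
\end{equation}
We apply this to a free energy perturbed in a direction that approximates $v$. Fix
$e\in\cA_\ell^\nu$, $s\in(0,1]$ and a cube $\Lambda$ of side $L$, and set
\[
a=e\cdot\nabla_0V,\qquad W=V_\Lambda-s\,a_\Lambda,\qquad \phi=|\Lambda|^{-1}F_\ell[W].
\]
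By Lemma~\ref{lem:basic}(c),
$\nabla_i\phi=|\Lambda|^{-1}\langle\nabla_iV_\Lambda-s\nabla_ia_\Lambda\rangle_{\ell,W}$. Hence
$|\mathsf D\phi|\le K+C_es$. Since $e$ does not depend on the faster levels, we also have
\begin{equation}\label{eq:eD}
\rho_t(e\cdot\mathsf D\phi)=\sum_{i\in\Lambda}\rho_t\big((e\circ\theta_i)\cdot\nabla_i\phi\big)
\ge\frac{\rho_t\big(\langle a_\Lambda\rangle_{\ell,W}\big)}{|\Lambda|}-C_e\Big(s+\frac1L\Big).
\end{equation}
Lemma~\ref{lem:basic}(c) gives the first of the following inequalities. For almost every $t$,
(H1) and Lemma~\ref{lem:tangent}(b) give the second:
\[
F_\ell^\Lambda\le F_\ell[W]+s\langle a_\Lambda\rangle_{\ell,W},\qquad
\rho_t(F_\ell[W])\le\rho_t(F^\Lambda_\ell)-s\rho_t(a_\Lambda)+CL^{d-\alpha}.
\]
Together they imply
$\rho_t(\langle a_\Lambda\rangle_{\ell,W})\ge\rho_t(a_\Lambda)-CL^{d-\alpha}/s$. As
$\rho_t(a)=\rho_t(e\cdot b)$, inequality \eqref{eq:eD} becomes
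\[
\rho_t(e\cdot\mathsf D\phi)\ge\rho_t(e\cdot b)-C_e\big(s+L^{-\alpha}/s\big).
\]
Write $v=e+(v-e)$ in \eqref{eq:transport} and use (H2). This yields
\[
\rho_{t_2}(\phi)-\rho_{t_1}(\phi)\le\int_{t_1}^{t_2}
\Big[-\rho_t(e\cdot b)+C_e\big(s+L^{-\alpha}/s\big)+(K+C_es)\,\rho_t(|v-e|)\Big]dt .
\]
By Lemma~\ref{lem:basic}(a) and \eqref{eq:blocks},
$|\rho_t(\phi)-f_\ell(\rho_t)|\le C_es+C/L$ for every $t$. Let $L\to\infty$ and then $s\to0$.
Using $|b|\le K$ we obtain
\[
f_\ell(\rho_{t_2})-f_\ell(\rho_{t_1})\le-\int_{t_1}^{t_2}\rho_t(v\cdot b)\,dt
+2K\int_{t_1}^{t_2}\rho_t(|v-e|)\,dt .
\]
The constant $K$ does not depend on $e$. Adding this inequality over subintervals, we may let
$e$ be any step function of $t$. Such functions are dense in $\mathcal H$, so the last term can be
made arbitrarily small.
\end{proof}

The third lemma bounds the excess free energy by the current.

\begin{lemma}\label{lem:defect}
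For every $L\ge1$ and almost every $t$,
$\ I_\ell(\rho_t)\le CL^{-\alpha}+C_L\,\rho_t(|v|^2)$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be a cube tiled by cubes $Q$ of side $L$. Let $q_{Q|\Lambda}$ be the conditional
density, under $\rho_t$, of $(x_\ell(i))_{i\in Q}$ given all other variables that generate
$\cG_{\ell,\Lambda}$. Given the slower levels, $\prod_Qp_Q^{<\ell}$ is a product density. The
tensorization inequality for relative entropy \cite[Proposition~5.6]{Led} therefore gives
\begin{equation}\label{eq:tensor}
\rho_t\Big(\log\frac{q_\Lambda^{<\ell}}{\prod_Qp_Q^{<\ell}}\Big)
\le\sum_Q\rho_t\Big(\log\frac{q_{Q|\Lambda}}{p_Q^{<\ell}}\Big).
\end{equation}
Put $b_i^\Lambda=\rho_t(\nabla_iV\mid\cG_{\ell,\Lambda})$. Write \eqref{eq:super} for the cube $Q$ and take its
conditional expectation given $\cG_{\ell,\Lambda}$. Since $q^{<\ell}_\Lambda$ is positive,
$(F_\ell^Q,(b_i^\Lambda)_{i\in Q})$ is an $\eta$-tangent pair for almost every value of the conditioning
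variables. Here $\eta=L^{-\alpha_\ell/2}\le L^{-\alpha}$. By \eqref{eq:score},
$g_i^\Lambda=\rho_t(g\circ\theta_i\mid\cG_{\ell,\Lambda})$, so for $i\in Q$
\[
\nabla_i\log q_{Q|\Lambda}+\beta b_i^\Lambda=\beta\,\rho_t(v\circ\theta_i\mid\cG_{\ell,\Lambda}).
\]
Lemma~\ref{lem:line}(b) and Jensen's inequality now bound the right side of \eqref{eq:tensor} by
$|\Lambda|\big(CL^{-\alpha}+C_L\rho_t(|v|^2)\big)$. By \eqref{eq:blocks} and \eqref{eq:I}, the left side
divided by $|\Lambda|$ tends to $\beta I_\ell(\rho_t)+O(1/L)$ as $\Lambda$ grows.
\end{proof}

We can now conclude. The quantity $f_{\ell-1}(\rho_t)$ is constant. Adding $T$ times \eqref{eq:dS}
to Lemma~\ref{lem:work} gives the $H$-theorem
\begin{equation}\label{eq:Htheorem}
I_\ell(\rho_{t_2})-I_\ell(\rho_{t_1})\le-\int_{t_1}^{t_2}\rho_t(|v|^2)\,dt .
\end{equation}
In particular $I_\ell(\rho_t)$ is nonincreasing. By Lemma~\ref{lem:defect},
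\[
(t_2-t_1)\big(I_\ell(\rho_{t_2})-CL^{-\alpha}\big)\le C_L\,I_\ell(\rho_{t_1}).
\]
The right side stays bounded as $t_1\to-\infty$, by Lemma~\ref{lem:entropy}. Hence
$I_\ell(\rho_{t_2})\le CL^{-\alpha}$ for every $L$.
\end{proof}

\subsection{The case of Ising spins}

At an Ising level there are no faster variables. Proposition~\ref{prop:H} is then a version of
Holley's argument \cite{Hol} in a frozen environment, which we include for completeness.

\begin{proof}[Proof of Proposition~\ref{prop:H} at an Ising level]
Fix a cube $\Lambda$ of side $L'$ and condition on $\cG_{r-1,\Lambda}$. By (H2), the conditional law of
the spins in $\Lambda$ solves the forward equation with flip rates
$\bar c_i=\rho_t(c_i\mid\cG_{r,\Lambda})\in[c,1]$. Since time runs over all of $\R$, this law is strictly
positive. Let $h=q^{<r}_{\Lambda,t}/p^{<r}_\Lambda$ and $D(t)=\rho_t(\log h)\in[0,C|\Lambda|]$. Then
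\[
D'(t)=\sum_{i\in\Lambda}\rho_t\Big(\bar c_i\log\frac{h(\bx^i)}{h(\bx)}\Big).
\]
Let $c_i^\Lambda$ be the flip rates for $V_\Lambda$, and define
\[
\mathcal E_i=\rho_t\Big(\Big\langle c_i^\Lambda\big(\sqrt{h(\bx^i)}-\sqrt{h(\bx)}\,\big)^2
\Big\rangle_{r-1,V_\Lambda}\Big)\le2 .
\]
Away from the boundary $\bar c_i=c_i^\Lambda$. There, reversibility and the inequality
$\log y\le2(\sqrt y-1)$ bound the $i$-th term of $D'$ by $-\mathcal E_i$. Near the boundary,
$\log y\le y$ bounds it by a constant, because a flip changes $p^{<r}_\Lambda$ by a bounded factor.
Thus $D'\le-\sum_i\mathcal E_i+C|\Lambda|/L'$.

Suppose that $\Lambda$ is tiled by cubes $Q$ of side $L$. The densities $p_\Lambda^{<r}$ and
$\prod_Qp_Q^{<r}$ agree up to a factor $e^{C|\Lambda|/L}$. The conditional law of $p_\Lambda^{<r}$ in $Q$,
given the other spins, agrees with $p_Q^{<r}$ up to a factor $e^{CL^{d-1}}$. This conditional law
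has weights and flip rates bounded below in terms of $L$, so it satisfies a logarithmic Sobolev
inequality with a constant $C_L$. Applying \eqref{eq:tensor}, we get
$D\le C|\Lambda|/L+C_L\sum_i\mathcal E_i$. Therefore
\[
D'\le-C_L^{-1}\big(D-C|\Lambda|/L\big)+C|\Lambda|/L' .
\]
As $D$ is bounded on $\R$, it follows that $D/|\Lambda|\le C/L+CC_L/L'$. Let $L'\to\infty$ and then
$L\to\infty$.
\end{proof}

\subsection{Relaxation uniformly in the volume}

We first add a fourth equivalent condition to Theorem~\ref{thm:static}.

\begin{corollary}\label{cor:stationary}
A measure $\rho\in\cP$ is balanced at all levels $k>\ell$ if and only if $\rho(\cL_k\phi)=0$ for all
$k>\ell$ and all $\phi\in\cA_k$.
\end{corollary}

\begin{proof}
Balance implies stationarity by summing over the sites, with $e=\nabla_{k,i}\phi$ at a Langevin
level. For the converse we argue downward in $k$. If $\rho$ is balanced above $k$, the constant
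family $\rho_t=\rho$ satisfies (H1) and (H2) at level $k$. Proposition~\ref{prop:H} gives
$I_k(\rho)=0$. By Theorem~\ref{thm:static}, $\rho$ is then balanced at level $k$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $\ell$ choose a sequence $(\phi_{\ell,j})_{j\ge1}$ in $\cA_\ell$ that approximates every element
of $\cA_\ell$, with a fixed support and uniformly with two derivatives. For $m\ge1$, choose
$\delta_m\le1/m$ so small that a box of side $1/\delta_m$ is much larger than the range of $u$ and the
supports of the $\phi_{\ell,j}$ with $j\le m$. Assume \eqref{eq:regime} with $\delta=\delta_m$.

For $\phi=\phi_{\ell,j}$ with $j\le m$, Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
\widehat\rho_\tau(\phi)=\widehat\rho_0(\phi)+\sum_{k\le\ell}\frac1{\lambda_k}\int_0^\tau
\widehat\rho_s(\cL_k\phi)\,ds+M^\phi_\tau .
\end{equation}
The derivatives and spin-flip increments of the spatial average of $\phi$ are $O(n^{-d})$. So the
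martingale $M^\phi$ has jumps of size at most $C_\phi n^{-d}$, and its predictable quadratic variation
grows at rate at most $C_\phi/(\lambda_\ell n^d)$. Let $E_m$ be the event that
\[
\sup_{|s|\le m\lambda_k}\big|M^\phi_{t+s}-M^\phi_{t-m\lambda_k}\big|\le\frac{\lambda_k}{m\lambda_\ell}
\qquad\text{for all }1\le k\le\ell\le r\text{ and }\phi=\phi_{\ell,j},\ j\le m .
\]
A martingale started at $0$, with jumps at most $J$ and predictable quadratic variation at most
$\Sigma$, satisfies $\mathbb P(\sup|M|\ge y)\le2\exp\big(-y^2/(2\Sigma+2Jy)\big)$
\cite[Lemma~2.1]{vdG}. Here the exponent has absolute value at least
$c_mn^d\lambda_k/\lambda_\ell\ge c_mn^d$. Consequently $\mathbb P(E_m^c)\le C_me^{-c_mn^d}$.

It remains to find $m$ such that every trajectory in $E_m$, for all parameters satisfying
\eqref{eq:regime} with $\delta=\delta_m$, has $\dist(\widehat\rho_t,\cM)\le\varepsilon$. Suppose that there is
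no such $m$. For each $m$ choose parameters and a trajectory in $E_m$ that violate this bound. Along
a subsequence, the corresponding measures $\widehat\rho_t$ converge to some $\rho_*\in\cP\setminus\cM$.

Fix $1\le k\le r$, and for the $m$-th trajectory put $\rho^m_s=\widehat\rho_{t+\lambda_ks}$, $|s|\le m$. Along a
further subsequence, the measures $ds\,d\rho_s^m$ converge on bounded time intervals to a measure
$ds\,d\rho_s$, with $\rho_s\in\cP$ for almost every $s$. Let $\ell\ge k$ and $\phi=\phi_{\ell,j}$. Multiplying
\eqref{eq:dynkin} by $\lambda_\ell/\lambda_k$ gives, for fixed $s_1<s_2$,
\begin{equation}\label{eq:rescaled}
\frac{\lambda_\ell}{\lambda_k}\big(\rho^m_{s_2}(\phi)-\rho^m_{s_1}(\phi)\big)
=\int_{s_1}^{s_2}\rho_s^m(\cL_\ell\phi)\,ds+O(1/m).
\end{equation}

If $\ell>k$, the left side tends to zero. Hence $\rho_s(\cL_\ell\phi)=0$ for almost every $s$ and, by
density, for all $\phi\in\cA_\ell$. Corollary~\ref{cor:stationary} shows that (H1) holds at level $k$.

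If $\ell=k$, then \eqref{eq:rescaled} shows that for every $s$
\[
\rho_s^m(\phi)\longrightarrow\rho_*(\phi)+\int_0^s\rho_{s'}(\cL_k\phi)\,ds' .
\]
By dominated convergence this limit equals $\rho_s(\phi)$ for almost every $s$. On the exceptional null
set, redefine $\rho_s$ as any limit point of $\rho_s^m$, and put $\rho_0=\rho_*$. Then (H2) holds at level $k$.

Proposition~\ref{prop:H} now gives $I_k(\rho_*)=0$. Since $k$ was arbitrary, $\rho_*\in\cM$, which is a
contradiction.
\end{proof}

\section{Multiscale states and thermodynamic integration}\label{sec:ti}

Contucci, Corberi, Kurchan and Mingione \cite{CCKM} proposed to recover the multiscale free energy
by integrating measurements made in a multibath along a path of Hamiltonians. For the systems
considered here, Theorem~\ref{thm:main} justifies each such measurement with time scales that do
not depend on the size of the sample.

Let the frozen variables be independent and identically distributed, with product law $\kappa$. Fix
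$a\in\cA$, and let $f(s)$ be the value of $f_0$ at $\kappa$ for the interaction $u+sa$. It is the
limiting multiscale free energy per site. As a minimum of affine functions of $s$ it is concave,
and so it is differentiable outside a countable set.

\begin{corollary}\label{cor:ti}
Suppose that $f$ is differentiable at $s$, and run the dynamics with interaction $u+sa$ from any
initial values of the moving variables. For every $\varepsilon>0$ there are $\delta,c',C'>0$, depending only
on $\varepsilon,s,a,\kappa$ and the model, such that \eqref{eq:regime} implies
\[
\mathbb P\big(|\widehat\rho_t(a)-f'(s)|>\varepsilon\big)\le C'e^{-c'n^d}.
\]
\end{corollary}

\begin{proof}
Let $\rho$ be a multiscale state for $u+sa$ with frozen marginal $\kappa$. Using $\rho$ as a trial state in
\eqref{eq:F} gives $f(s')\le f(s)+(s'-s)\rho(a)$ for all $s'$. Hence $\rho(a)=f'(s)$. By compactness,
$|\rho(a)-f'(s)|\le\varepsilon$ for every $\rho\in\cP$ that is close enough to $\cM$ and whose frozen marginal is
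close enough to $\kappa$. For $\widehat\rho_t$, the first condition follows from Theorem~\ref{thm:main}. The
second does not depend on $t$, and it fails with probability exponentially small in $n^d$ by the
bounded differences inequality.
\end{proof}

In particular, take the multi-bath Edwards--Anderson model \eqref{eq:EA} in any dimension and at any
temperatures. For all but countably many values of a coupling strength or of a uniform field, the
conjugate energy or magnetization per site relaxes to its multiscale value.

\section{Conclusions}

For smooth finite-range interactions of torus-valued variables, with Ising spins allowed at the
fastest level, multiscale equilibrium survives the thermodynamic limit. Spatial averages relax to
the set of multiscale states under a separation of time scales that does not depend on the volume
(Theorem~\ref{thm:main}), whether or not the faster variables mix. The entropic principle of
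\cite{CCM} acquires a dynamical meaning: each of its conditional relative entropies is a Lyapunov
function on its own time scale. Its solutions are exactly the translation-invariant states that
satisfy the local balance equations (Theorem~\ref{thm:static}), or equivalently the adiabatic
stationarity equations (Corollary~\ref{cor:stationary}).

Several questions remain open. The compactness arguments give no explicit dependence of $\delta$ on
$\varepsilon$. Unbounded variables, such as Gaussian couplings, are not covered. When several multiscale
states coexist, we do not determine which one is selected. Finally, the results concern
single-time spatial averages. They do not describe overlaps or the two-time
fluctuation--dissipation relations studied in \cite{CCKM}.

\begin{thebibliography}{99}
\bibitem{AGP} D. Alberici, D. Gabrielli, G. Pallotta, The invariant measure of multiscale Markov
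chains via fast arborescence factorization, arXiv:2606.31596.
\bibitem{AMM} D. Alberici, N. Macris, E. Mingione, On the convergence to the non-equilibrium steady
state of a Langevin dynamics with widely separated time scales and different temperatures,
Ann. Henri Poincar\'e 25 (2024).
\bibitem{AN} A. E. Allahverdyan, Th. M. Nieuwenhuizen, Steady adiabatic state: its thermodynamics,
entropy production, energy dissipation, and violation of Onsager relations, Phys. Rev. E 62
(2000), 845.
\bibitem{BKR} V. I. Bogachev, N. V. Krylov, M. R\"ockner, On regularity of transition probabilities
and invariant measures of singular diffusions under minimal conditions, Comm. Partial Differential
Equations 26 (2001), 2037--2080.
\bibitem{BKRS} V. I. Bogachev, N. V. Krylov, M. R\"ockner, S. V. Shaposhnikov,
\emph{Fokker--Planck--Kolmogorov Equations}, American Mathematical Society, 2015.
\bibitem{Bre} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions
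dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione, From entropic constraints to reinforced
processes: a probabilistic origin of multiscale measures, arXiv:2512.18313.
\bibitem{CCKM} P. Contucci, F. Corberi, J. Kurchan, E. Mingione, Stationarization and
multithermalization in spin glasses, SciPost Phys. 10 (2021), 113; arXiv:2012.03922.
\bibitem{CKM} P. Contucci, J. Kurchan, E. Mingione, Equilibrium and dynamics of a multi-bath
Sherrington--Kirkpatrick model, J. Phys. A 52 (2019); arXiv:1903.01892.
\bibitem{CPS} A. C. C. Coolen, R. W. Penney, D. Sherrington, Coupled dynamics of fast spins and slow
interactions: an alternative perspective on replicas, Phys. Rev. B 48 (1993), 16116.
\bibitem{EFS} A. C. D. van Enter, R. Fern\'andez, A. D. Sokal, Regularity properties and pathologies
of position-space renormalization-group transformations, J. Stat. Phys. 72 (1993), 879--1167.
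\bibitem{FH} D.-J. Feng, W. Huang, Variational principle for weighted topological pressure,
J. Math. Pures Appl. 106 (2016), 411--452.
\bibitem{vdG} S. van de Geer, Exponential inequalities for martingales, with application to maximum
likelihood estimation for counting processes, Ann. Statist. 23 (1995), 1779--1801.
\bibitem{Geo} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}, 2nd ed., de Gruyter, 2011.
\bibitem{Gue} F. Guerra, Broken replica symmetry bounds in the mean field spin glass model,
Comm. Math. Phys. 233 (2003), 1--12.
\bibitem{HL} R. Herry, T. Lebl\'e, Gradient flow of the infinite-volume free energy for lattice
systems of continuous spins, arXiv:2502.06500.
\bibitem{Hol} R. Holley, Free energy in a Markovian model of a lattice spin system,
Comm. Math. Phys. 23 (1971), 87--99.
\bibitem{HS} R. Holley, D. Stroock, Diffusions on an infinite dimensional torus, J. Funct. Anal. 42
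(1981), 29--63.
\bibitem{Isr} R. B. Israel, \emph{Convexity in the Theory of Lattice Gases}, Princeton University
Press, 1979.
\bibitem{KL} C. Kipnis, C. Landim, \emph{Scaling Limits of Interacting Particle Systems}, Springer,
1999.
\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical
Society, 2001.
\end{thebibliography}

\end{document}
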